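# Second-Order Stability and Sharp Generalization Bounds for Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In pairwise learning, which covers ranking and metric learning, a model is scored on pairs of examples. For a $\gamma$-uniformly stable algorithm, the best known bound on the generalization gap has the stability term $\gamma\log(1/\delta)$, exactly as in pointwise learning. We prove a bound that is never larger, up to a constant, and can be polynomially smaller in the sample size $n$. It separates the loss averaged over one test example from the remaining interaction. If the interaction has second-order stability $\kappa$, its stability term is $O(\gamma n^{-1/2}\log^{3/2}(1/\delta)+\kappa\log^2(1/\delta))$. Stability is required only in moments. We prove a lower bound that matches in every parameter, and we extend the upper bound to losses of any order. For regularized logistic ranking and metric learning, the contribution of the interaction drops from $O(n^{-1/2})$ to $O(n^{-1})$. For high-dimensional similarity learning, the whole gap is $O(n^{-1/2})$ in a regime where uniform stability gives $O(1)$.

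## 1 Introduction

A ranking function is judged by how it orders two items, and a metric by the distance it assigns to two points. The training error in such problems is a $U$-statistic. Its kernel is learned from the sample on which it is evaluated, so classical inequalities for $U$-statistics do not apply.

Algorithmic stability handles this dependence without reference to the dimension. Write $p=\log(e/\delta)$. Lei, Ledent and Kloft [1, Theorem 1] considered a $\gamma$-uniformly stable algorithm whose expected loss at each test pair is bounded by $M$. They bounded its generalization gap by $O(\gamma p\log n+M\sqrt{p/n})$ with probability $1-\delta$. Inserting the recent moment inequality of Nguyen-Cung and Nguyen [6] into their proof gives

$$O\big(\gamma p+M\sqrt{p/n}\big). \tag{1.1}$$

As a function of $\gamma$ and $M$ alone, (1.1) is optimal already for pointwise losses [7, 8].

However, (1.1) misses the most useful feature of pairwise averages. A $U$-statistic with a fixed kernel has a linear part of order $n^{-1/2}$ and a degenerate part of order $n^{-1}$. For a learned kernel, (1.1) charges both parts equally. Our main result determines the cost of each:

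$$O\Big(M_1\sqrt{\tfrac pn}+M_2\tfrac pn+\mu p+\min\Big\{\gamma p,\ \frac{\gamma p^{3/2}}{\sqrt n}+\kappa p^2\Big\}\Big). \tag{1.2}$$

Here $\mu$ is the stability of the loss averaged over one test example, and $\kappa$ measures the mixed effect of two replacements in the training set. Under the assumptions of [1], we always have $M_1,M_2=O(M)$ and $\mu,\kappa=O(\gamma)$. For regularized logistic losses, $\kappa$ is of order $\gamma^2$. For bilinear models in high dimension, $\mu$ is also far smaller than $\gamma$.

We show that (1.2) is optimal for every choice of its five parameters. In particular, the second-order coefficient cannot be dropped: without control of $\kappa$, even a completely degenerate loss can have a gap of order $\gamma p$.

**Structure.** Sections 2 and 3 cover earlier work and definitions. Section 4 states the results, Section 5 applies them, and Section 6 concludes. The proofs are in Appendices A–D.

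## 2 Related Work

We group earlier results by technique.

*Uniform convergence.* Moment inequalities for degenerate $U$-statistics with fixed kernels are given in [12]. Clémençon, Lugosi and Vayatis [13] controlled the degenerate part uniformly over classes of limited capacity and deduced fast rates for ranking. We control it for the learned model, without a capacity assumption.

*Algorithmic stability.* Uniform stability was introduced in [2] and carried over to ranking in [3]. Nearly optimal tails were obtained in [4, 5], and the remaining factor $\log n$ was removed in [6]. Yuan and Li [9] proved a pointwise bound under stability in moments, with a factor $\log n$. Second-order differences were used by Maurer [10] for pointwise generalization and by Austern and Zhou [11] for cross-validation.

*Riesz transforms.* The work closest to ours in technique is [7]. It proves a logarithm-free inequality for single sums with deterministic sensitivities, using a second-order Riesz transform on product spaces. Our Lemma A.1 is the scalar, equal-weight case of that transform estimate. The obstacle decomposition behind it is due to Ouyang, Spector and Stockdale [14], and was applied to Gaussian divergences in [15].

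Our new upper-bound ingredient is an inequality for multiple sums (Lemma A.3), together with its transfer to learned kernels. It is a product-space counterpart of Meyer's inequalities for iterated Gaussian divergences [16, Section 1.5], with explicit dependence on $p$.

## 3 Background

### 3.1 Pairwise learning

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be i.i.d. with law $\rho$. A deterministic algorithm returns $A(S)\in\mathcal W$. For a real-valued loss $\ell$, put

$$R_S(w)=\frac1{n(n-1)}\sum_{i\ne j}\ell(w;z_i,z_j),\qquad R(w)=\mathbb E_{z,\tilde z}\,\ell(w;z,\tilde z).$$

We study the gap $G=R_S(A(S))-R(A(S))$. Symmetrizing $\ell$ in $(z,\tilde z)$ changes neither risk and does not worsen stability, so we take $\ell$ symmetric.

A *learned kernel of order $k$* is a measurable function $f_S(x_1,\dots,x_k)$ of the sample and $k$ test examples. We write $U(f_S)$ for the average of $f_S(z_{i_1},\dots,z_{i_k})$ over distinct indices in $[n]=\{1,\dots,n\}$. The *mean kernel* $\bar f=\mathbb E_Sf_S$ is computed with the test examples held fixed.

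Let $\ell_S=\ell(A(S);\cdot,\cdot)$. Hoeffding's decomposition in the test examples defines the *marginal* and the *interaction*:

$$a_S(z)=\mathbb E_{\tilde z}\ell_S(z,\tilde z)-R(A(S)),$$
$$h_S(z,\tilde z)=\ell_S(z,\tilde z)-a_S(z)-a_S(\tilde z)-R(A(S)).$$

Each has mean zero in each test argument, and $G=2U(a_S)+U(h_S)$. We compare $G$ with $\bar G=2U(\bar a)+U(\bar h)$, an ordinary centered $U$-statistic with a deterministic kernel.

Throughout, $\|\cdot\|_p$ is the $L_p$ norm of a random variable. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants.

### 3.2 Algorithmic stability

**Definition 1 (Uniform stability).** $A$ is $\gamma$-uniformly stable if replacing one training example changes $\ell_S(z,\tilde z)$ by at most $\gamma$, for every sample, replacement and test pair.

For the moment version, let $S'=(z_1',\dots,z_n')$ and $z_{n+1},z_{n+2},\dots$ be further independent draws from $\rho$. For $J\subseteq[n]$, let $S_J$ be $S$ with $z_j$ replaced by $z_j'$ for all $j\in J$. Set

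$$\Delta_Jf_S=\sum_{I\subseteq J}(-1)^{|I|}f_{S_I}.$$

**Definition 2 (Moment stability of order $r$).** For a learned kernel of order $k$, let

$$\beta_{r,p}(f)=\max\big\|(\Delta_Jf_S)(z_{i_1},\dots,z_{i_k})\big\|_p,$$

where the maximum is over $|J|=r$ and distinct $i_1,\dots,i_k\in[n+k]$. For a pairwise algorithm, let

$$\mu_p=\beta_{1,p}(a),\qquad\gamma_p=\beta_{1,p}(h),\qquad\kappa_p=\beta_{2,p}(h).$$

Thus each test example may be a training example or a fresh one, and replacements act only on the training sample. We assume that $\beta_{0,p}$ is finite for the kernels considered, and we understand identities almost surely at these test tuples.

Jensen's inequality gives $\beta_{r,p}(a)\le2\beta_{r,p}(\ell)$ and $\beta_{r,p}(h)\le4\beta_{r,p}(\ell)$. Hence $\gamma$-uniform stability implies

$$\mu_p\le2\gamma,\qquad\gamma_p\le4\gamma,\qquad\kappa_p\le8\gamma. \tag{3.1}$$

## 4 Main Results

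### 4.1 Generalization by second-order stability

Our main theorem is proved in Appendix A.

**Theorem 1.** *Let $p\ge2$, $\|\bar a(z_1)\|_p\le M_1$ and $\|\bar h(z_1,z_2)\|_p\le M_2$. Then*

$$\|G-\bar G\|_p\lesssim\mu_pp+\min\Big\{\gamma_pp,\ \frac{\gamma_pp^{3/2}}{\sqrt n}+\kappa_pp^2\Big\},\qquad\|\bar G\|_p\lesssim M_1\sqrt{\frac pn}+M_2\frac pn. \tag{4.1}$$

*In particular, if $\delta\in(0,1/e]$ and $p=\log(e/\delta)$, then with probability at least $1-\delta$,*

$$|R_S(A(S))-R(A(S))|\lesssim M_1\sqrt{\frac pn}+M_2\frac pn+\mu_pp+\min\Big\{\gamma_pp,\ \frac{\gamma_pp^{3/2}}{\sqrt n}+\kappa_pp^2\Big\}. \tag{4.2}$$

**Remark 1.** Assume, as in [1], that $A$ is $\gamma$-uniformly stable and $|\bar\ell|\le M$. Then $|\ell_S|\le M+n\gamma$, so all moments are finite. We may take $M_1=2M$ and $M_2=4M$. By (3.1), Theorem 1 implies (1.1); for $p>n$, use $|\bar G|\le2M$. It therefore contains [1, Theorem 1] and its logarithm-free version, up to constants.

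**Remark 2.** The gain can be polynomial. Suppose the loss is degenerate, meaning $a_S=0$. An example is the kernel two-sample statistic [17] under the null hypothesis, with a kernel learned from the same data. If $M=O(1)$, $\gamma\asymp n^{-1/2}$ and $\kappa_p=O(\gamma^2)$, then (1.1) gives $O(p/\sqrt n)$, whereas (4.2) gives $O(p^2/n)$. Section 5.2 gives a polynomial gain without exact degeneracy.

Theorem 1 follows from a result for kernels of any order, which also applies to triplet losses.

**Theorem 2.** *Let $1\le m\le k\le n$ and $p\ge2$. Let $f_S$ be a learned kernel of order $k$ that has $\rho$-mean zero in each of its first $m$ test arguments. Then*

$$\|U(f_S)-U(\bar f)\|_p\le C_k\sum_{r=1}^mp^r\Big(\frac pn\Big)^{(m-r)/2}\beta_{r,p}(f),$$

$$\|U(\bar f)\|_p\le C_k\Big(\frac pn\Big)^{m/2}\|\bar f(z_1,\dots,z_k)\|_p,$$

*where $C_k$ depends only on $k$.*

### 4.2 Matching lower bounds

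The next theorem, proved in Appendix B, shows that (4.2) has the right order in all five parameters at once.

**Theorem 3.** *There are absolute constants $c,p_0>0$ with the following property. Let $p_0\le p\le n$ and $M_1,M_2,\mu,\gamma,\kappa\ge0$. There are a distribution, a nonnegative symmetric loss and an algorithm such that:*

- *$|\bar a|\le M_1$ and $|\bar h|\le M_2$ everywhere;*
- *any single replacement changes $a_S$ by at most $\mu$ and $h_S$ by at most $\gamma$, everywhere;*
- *$\kappa_p\le\kappa$;*
- *with probability at least $e^{-p}$,*

$$|G|\ge c\Big(M_1\sqrt{\frac pn}+M_2\frac pn+\mu p+\min\Big\{\gamma p,\ \frac{\gamma p^{3/2}}{\sqrt n}+\kappa p^2\Big\}\Big).$$

**Remark 3.** Take $M_1=M_2=\mu=0$ and $\kappa=\gamma$. The resulting algorithm is uniformly stable and has a degenerate loss, yet its gap is of order $\gamma p$. So uniform stability alone does not make the degenerate part negligible.

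### 4.3 Generalization bounds for regularized risk minimization

Let $\mathcal W$ be a Euclidean space of any finite dimension. For $\sigma>0$, let

$$A(S)=\arg\min_wF_S(w),\qquad F_S(w)=R_S(w)+\tfrac\sigma2\|w\|^2. \tag{4.3}$$

**Assumption 1.** For all $z,\tilde z$, the map $w\mapsto\ell(w;z,\tilde z)$ is convex and $C^3$, with

$$\|\nabla\ell\|\le L,\qquad\|\nabla^2\ell\|\le\alpha,\qquad|\nabla^3\ell[u,v,v]|\le\Lambda\|u\|\,\nabla^2\ell[v,v].$$

For every $z$, the map $w\mapsto\mathbb E_{\tilde z}\ell(w;z,\tilde z)$ is $L_0$-Lipschitz.

The condition on the third derivative is generalized self-concordance, as used by Bach [18]. One can always take $L_0=L$. The following theorem is proved in Appendix C.

**Theorem 4.** *Under Assumption 1, the algorithm (4.3) satisfies, for every $p\ge2$,*

$$\mu_p\le\frac{8L_0L}{n\sigma},\qquad\gamma_p\le\frac{16L^2}{n\sigma},\qquad\kappa_p\le\frac{64L^2}{n^2\sigma}\Big(1+\frac{3\alpha+\Lambda L}\sigma\Big).$$

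## 5 Applications

In this section $z=(x,y)$ with $x\in\mathbb R^d$ and $\|x\|\le1$. Let $\psi(t)=\log(1+e^{-t})$, and let $\tau(y,\tilde y)$ be $1$ if $y=\tilde y$ and $-1$ otherwise. The algorithm is (4.3), with the Frobenius norm for matrices. We put $p=\log(e/\delta)$ for $\delta\le1/e$. The proofs are in Appendix D.

### 5.1 Ranking and metric learning

Consider the ranking loss $\psi(\operatorname{sgn}(y-\tilde y)\langle w,x-\tilde x\rangle)$ or the metric learning loss $\psi\big(\tau(y,\tilde y)(1-(x-\tilde x)^\top w(x-\tilde x))\big)$.

**Corollary 5.** *For either loss, suppose $\sigma\le1$ and $|\bar\ell|\le M$. With probability at least $1-\delta$,*

$$\Big|G-\frac2n\sum_{i=1}^na_S(z_i)\Big|\lesssim\frac{(M+1)p}n+\Big(\frac p{n\sigma}\Big)^2.$$

**Remark 4.** For the same quantity, (1.1) gives $M\sqrt{p/n}+p/(n\sigma)$. The stability term has thus been squared. For $M=O(1)$ and the choice $\sigma\asymp n^{-1/2}$ of [1], the pairwise gap equals a pointwise gap up to $O(p^2/n)$, in every dimension.

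### 5.2 Similarity learning

Let $\mathcal W$ be the space of symmetric matrices and $\ell(w;z,\tilde z)=\psi(\tau(y,\tilde y)\,x^\top w\tilde x)$. Let $\lambda$ be the largest eigenvalue of $\Sigma=\mathbb E[xx^\top]$. The label distribution is arbitrary.

**Corollary 6.** *Put $\lambda_p=\lambda+(p+\log n)/n$. With probability at least $1-\delta$,*

$$|R_S(A(S))-R(A(S))|\lesssim\lambda_p\Big(\frac\lambda\sigma\sqrt{\frac pn}+\frac p{n\sigma}+\frac{p^2}{n^2\sigma^2}\Big).$$

**Remark 5.** Take isotropic inputs with $\lambda=1/d$. Scores of constant size then require $\|w\|\asymp d$, which corresponds to $\sigma\asymp d^{-2}$. At fixed confidence and for $d\le n/\log n$, Corollary 6 gives

$$O\big(n^{-1/2}+d/n+d^3/n^2\big).$$

The uniform stability estimate is $\gamma=O(1/(n\sigma))=O(d^2/n)$. At $d\asymp\sqrt n$, it makes (1.1) of constant order, while our bound on the whole gap is $O(n^{-1/2})$.

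## 6 Conclusion

We determined, up to absolute constants, the worst-case generalization gap of pairwise learning in terms of marginal, first-order and second-order stability. The bound recovers the optimal uniform stability bound and improves on it polynomially for standard regularized methods.

Two questions remain open. Theorem 3 controls second-order stability in $L_p$, as Theorem 1 does, and we have not shown that it stays sharp when $\kappa$ is a supremum. We also do not claim that Theorem 2 is optimal for $k\ge3$.

## References

[1] Y. Lei, A. Ledent, M. Kloft. Sharper generalization bounds for pairwise learning. NeurIPS, 2020.

[2] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[3] S. Agarwal, P. Niyogi. Generalization bounds for ranking algorithms via algorithmic stability. JMLR, 2009.

[4] V. Feldman, J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT, 2019.

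[5] O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.

[6] T. Nguyen-Cung, B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[7] T. Nguyen-Cung, B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

[8] P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

[9] X.-T. Yuan, P. Li. Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. ICLR, 2023.

[10] A. Maurer. A second-order look at stability and generalization. COLT, 2017.

[11] M. Austern, W. Zhou. Asymptotics of cross-validation. arXiv:2001.11111, 2020.

[12] E. Giné, R. Latała, J. Zinn. Exponential and moment inequalities for $U$-statistics. High Dimensional Probability II, 2000.

[13] S. Clémençon, G. Lugosi, N. Vayatis. Ranking and empirical minimization of $U$-statistics. Ann. Statist., 2008.

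[14] Y. Ouyang, D. Spector, C. B. Stockdale. A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068, 2026.

[15] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Sharp Gaussian divergence and Bernstein–Markov inequalities. arXiv:2609.32851, 2026.

[16] D. Nualart. The Malliavin Calculus and Related Topics, 2nd ed. Springer, 2006.

[17] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. JMLR, 2012.

[18] F. Bach. Self-concordant analysis for logistic regression. Electron. J. Stat., 2010.

[19] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., 2009.

[20] L. Levine, Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. Potential Anal., 2009.

[21] S. J. Montgomery-Smith. The distribution of Rademacher sums. Proc. Amer. Math. Soc., 1990.

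[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Proofs of Theorems 1 and 2

Fix $p\ge2$ and put $q=p/(p-1)$ and $s=\sqrt{pn}$. We use Rio's inequality [19, Theorem 2.1]: martingale differences $d_i$ satisfy

$$\Big\|\sum_id_i\Big\|_p^2\le(p-1)\sum_i\|d_i\|_p^2. \tag{A.1}$$

Let $E_i$ integrate out $z_i$, and let $Q_i=\mathrm{Id}-E_i$. These are commuting self-adjoint projections. Write $E_J$ and $Q_J$ for their products over $J$.

For $V\subseteq[n]$, let $\mathcal N=\sum_{i\in V}Q_i$. Every function $F$ of $S$ is the sum of its Hoeffding components $F_D=Q_DE_{V\setminus D}F$, $D\subseteq V$, and $\mathcal NF_D=|D|F_D$. Define $\mathcal N^{-1}F=\sum_{D\ne\emptyset}F_D/|D|$. This operator is self-adjoint, preserves boundedness, and satisfies $\mathcal N^{-1}\mathcal N=\mathcal N\mathcal N^{-1}=\mathrm{Id}-E_V$.

The first lemma comes from [7]. We include a short proof, in which the obstacle decomposition is built by the divisible sandpile iteration [20].

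**Lemma A.1.** *For bounded $F$,*

$$\sum_{i\ne j\in V}\|Q_iQ_jF\|_q\le Cp|V|\,\|\mathcal NF\|_q.$$

*Proof.* Let $N=|V|\ge2$. By Hölder's inequality, it suffices to show

$$\frac1{N(N-1)}\sum_{i\ne j}\|Q_iQ_jF\|_q^q\le(Cp/N)^q\|\mathcal NF\|_q^q. \tag{A.2}$$

We may freeze the variables outside $V$ and integrate over them afterwards.

Let $(i,j)$ be an independent uniform pair of distinct elements of $V$. Define $Tf=\frac N2\Delta_{\{i,j\}}\mathcal N^{-1}f$, a function of $(S,S',i,j)$. We have $\Delta_{\{i,j\}}F=\Delta_{\{i,j\}}Q_iQ_jF$, and the four terms on the right are orthogonal. Therefore

$$\|Tf\|_2^2=\frac N{N-1}\sum_{D\ne\emptyset}\frac{|D|-1}{|D|}\|f_D\|_2^2\le\|f\|_2^2. \tag{A.3}$$

Now let $f\ge0$ be bounded and $t>\mathbb Ef$. Put $P=N^{-1}\sum_{l\in V}E_l$, so that $\mathcal N=N(\mathrm{Id}-P)$. Starting from $u_0=0$, define

$$u_{l+1}=\big(Pu_l+(f-t)/N\big)_+.$$

This sequence increases. It is bounded above by $v=\mathcal N^{-1}f+\|\mathcal N^{-1}f\|_\infty\ge0$, because $Pv+(f-t)/N=v+(\mathbb Ef-t)/N\le v$. Its limit $u$ is a fixed point of the iteration.

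Set $g=f-\mathcal Nu$. Where $u>0$, we have $g=t$. Where $u=0$, we have $g=f+NPu\in[0,t]$. Since $\mathbb Eg=\mathbb Ef$,

$$\mathbb P(u>0)\le\mathbb Ef/t,\qquad\|g\|_2^2\le t\,\mathbb Ef.$$

We have $Tf=Tg+\frac N2\Delta_{\{i,j\}}u$. The last term vanishes unless $u$ is positive at one of four samples, each distributed as $S$. By (A.3) and Chebyshev's inequality,

$$\mathbb P(|Tf|>t)\le5\,\mathbb Ef/t.$$

This is trivial for $t\le\mathbb Ef$. Splitting into positive and negative parts extends it to signed $f$, with a larger constant.

Marcinkiewicz interpolation with (A.3) gives $\|Tf\|_q\le C(q-1)^{-1}\|f\|_q$ for $1<q\le3/2$. Riesz–Thorin interpolation covers $3/2\le q\le2$. Finally, take $f=\mathcal NF$ and use $Q_iQ_jF=\mathbb E_{S'}\Delta_{\{i,j\}}F$. Jensen's inequality gives (A.2). ∎

The next lemma bounds a single sum using only moments of its sensitivities. This matters for the induction that follows, since the sensitivity of an inner sum is small in $L_p$ but not in the worst case.

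**Lemma A.2.** *Suppose that $E_ig_i=0$ and $\|g_i\|_p\le b_0$ for $i\in V$, and that $\|Q_jg_i\|_p\le b_1$ for distinct $i,j\in V$. Then*

$$\Big\|\sum_{i\in V}g_i\Big\|_p\le2sb_0+Cs^2b_1.$$

*Proof.* Let $X=\sum_ig_i$. Since $Q_ig_i=g_i$, we have $\mathcal NX=X+\sum_{i\ne j}Q_jg_i$. Also $E_VX=0$, so

$$X=\mathcal N^{-1}X+Y,\qquad Y=\mathcal N^{-1}\sum_{i\ne j}Q_jg_i.$$

For bounded $\varphi$, self-adjointness, Hölder's inequality and Lemma A.1 give

$$\mathbb E[\varphi Y]=\sum_{i\ne j}\mathbb E\big[(Q_iQ_j\mathcal N^{-1}\varphi)(Q_jg_i)\big]\le Cpn\,b_1\|\varphi-E_V\varphi\|_q.$$

By duality, $\|Y\|_p\le2Cs^2b_1$.

For the other term, we use the identity

$$\mathcal N^{-1}g_i=\int_0^1\prod_{j\in V\setminus\{i\}}\big((1-\theta)\mathrm{Id}+\theta E_j\big)g_i\,d\theta.$$

Indeed, every nonzero component $D$ of $g_i$ contains $i$, and the right side multiplies it by $\int_0^1(1-\theta)^{|D|-1}d\theta=1/|D|$. Let the random set $I$ contain each element of $V$ independently with probability $\theta$. Then

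$$\mathcal N^{-1}X=\int_0^1\frac1\theta\,\mathbb E_I\sum_{i\in I}E_{I\setminus\{i\}}g_i\,d\theta.$$

Fix $I$. Given the variables outside $I$, the summands are independent and centered. By (A.1), their sum has norm at most $b_0\sqrt{p|I|}$. Since $\mathbb E\sqrt{|I|}\le\sqrt{\theta n}$, we obtain $\|\mathcal N^{-1}X\|_p\le sb_0\int_0^1\theta^{-1/2}d\theta=2sb_0$. ∎

Let $V^{(m)}$ be the set of $m$-tuples of distinct elements of $V$.

**Lemma A.3.** *Let $(g_{\mathbf i})_{\mathbf i\in V^{(m)}}$ satisfy $E_lg_{\mathbf i}=0$ for each entry $l$ of $\mathbf i$. Suppose $\|Q_Jg_{\mathbf i}\|_p\le b_{|J|}$ whenever $J\subseteq V$ is disjoint from $\mathbf i$ and $|J|\le m$. Then*

$$\Big\|\sum_{\mathbf i\in V^{(m)}}g_{\mathbf i}\Big\|_p\le C_m\sum_{r=0}^ms^{m+r}b_r.$$

*Proof.* We use induction on $m$, for all $V$ at once. The case $m=0$ is trivial, and $m=1$ is Lemma A.2. For $m\ge2$, put

$$X_i=\sum_{\mathbf j\in(V\setminus\{i\})^{(m-1)}}g_{(i,\mathbf j)}.$$

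Then $E_iX_i=0$, and the induction hypothesis gives

$$s\|X_i\|_p\le C_{m-1}\sum_{r=0}^{m-1}s^{m+r}b_r.$$

For $l\in V\setminus\{i\}$, split $Q_lX_i$ according to whether $l$ occurs in $\mathbf j$.

- If it does not, the functions $Q_lg_{(i,\mathbf j)}$ form a family of order $m-1$ on $V\setminus\{i,l\}$, with constants $b_{r+1}$.
- If it does, fix its position, for which there are $m-1$ choices. The functions $g_{(i,\mathbf j)}$ then form a family of order $m-2$ on $V\setminus\{i,l\}$, with constants $b_r$. Applying $Q_l$ to their sum at most doubles its norm.

Consequently,

$$s^2\|Q_lX_i\|_p\le C_{m-1}\sum_{r=0}^{m-1}s^{m+r+1}b_{r+1}+2(m-1)C_{m-2}\sum_{r=0}^{m-2}s^{m+r}b_r.$$

Lemma A.2, applied to $(X_i)$, completes the induction. ∎

*Proof of Theorem 2.* Write $\beta_r=\beta_{r,p}$. We first show that

$$\|U(f_S)\|_p\le C_kn^{-m}\sum_{r=0}^ms^{m+r}\beta_r(f). \tag{A.4}$$

The terms $f_S(z_{\mathbf i})$ need not be centered, because their test examples also occur in $S$. We separate these two roles. For $\mathbf i\in[n]^{(k)}$ and $D\subseteq[m]$, write $\mathbf i(D)=\{i_l:l\in D\}$ and $B=[m]\setminus D$. Define

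$$g^D_{\mathbf i}=\mathbb E_{S'}\sum_{I\subseteq\mathbf i(D)}(-1)^{|I|}f_{S_{I\cup\mathbf i(B)}}(z_{\mathbf i}).$$

This applies $Q_{\mathbf i(D)}E_{\mathbf i(B)}$ to the training argument and then inserts the test examples. Expanding $\prod_{l\le m}(Q_{i_l}+E_{i_l})=\mathrm{Id}$ gives

$$f_S(z_{\mathbf i})=\sum_{D\subseteq[m]}g^D_{\mathbf i}.$$

For $b\in B$, the variable $z_{i_b}$ enters $g^D_{\mathbf i}$ only as a test example. Hence $E_{i_b}g^D_{\mathbf i}=0$.

For $J$ disjoint from $\mathbf i$, the function $Q_Jg^D_{\mathbf i}$ is given by the same formula with $I$ ranging over subsets of $J\cup\mathbf i(D)$. In the sum inside the expectation, rename $z_{i_b}$ as $z_{n+b}$ and $z'_{i_b}$ as $z_{i_b}$, for $b\in B$. The sum becomes one of the variables in Definition 2. By Jensen's inequality,

$$\|Q_Jg^D_{\mathbf i}\|_p\le\beta_{|D|+|J|}(f).$$

Let $d=|D|$. Fix the indices in the positions outside $B$, which can be done in at most $n^{k-m+d}$ ways. Apply Lemma A.3 of order $m-d$, with $V$ the set of unused indices. Since $n\le s^2$,

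$$\Big\|\sum_{\mathbf i}g^D_{\mathbf i}\Big\|_p\le C_kn^{k-m+d}\sum_{r=0}^{m-d}s^{m-d+r}\beta_{d+r}(f)\le C_kn^{k-m}\sum_{r=0}^{m-d}s^{m+d+r}\beta_{d+r}(f).$$

Summing over $D$ and dividing by $n(n-1)\cdots(n-k+1)\ge(n/k)^k$ proves (A.4).

Note that $n^{-m}s^{m+r}=p^r(p/n)^{(m-r)/2}$. For $\bar f$, all coefficients with $r\ge1$ vanish, so (A.4) gives the second assertion.

For the first assertion, apply (A.4) to $f-\bar f$. Its coefficients with $r\ge1$ equal those of $f$. The term $r=0$ is absorbed by the term $r=1$ once we show

$$\beta_0(f-\bar f)\le(k+s)\beta_1(f). \tag{A.5}$$

Fix a test tuple. In the training sample, replace one at a time the examples that occur in this tuple. There are at most $k$ steps. By the same renaming, each costs at most $\beta_1(f)$ in $L_p$.

What remains is distributed as $f_S(\mathbf x)-\bar f(\mathbf x)$, with $\mathbf x$ independent of $S$. Its Doob martingale differences are $\mathbb E[\Delta_{\{j\}}f_S(\mathbf x)\mid\mathbf x,z_1,\dots,z_j]$, each of norm at most $\beta_1(f)$. By (A.1), its norm is at most $s\beta_1(f)$. This proves (A.5). ∎

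*Proof of Theorem 1.* Apply Theorem 2 to $a$ with $(k,m)=(1,1)$. Apply it to $h$ with both $(k,m)=(2,1)$ and $(2,2)$. This gives $\|U(a_S)-U(\bar a)\|_p\lesssim\mu_pp$ and $\|U(\bar a)\|_p\lesssim M_1\sqrt{p/n}$, together with

$$\|U(h_S)-U(\bar h)\|_p\lesssim\min\Big\{\gamma_pp,\ \frac{\gamma_pp^{3/2}}{\sqrt n}+\kappa_pp^2\Big\},\qquad\|U(\bar h)\|_p\lesssim M_2\frac pn. \tag{A.6}$$

Adding these estimates proves (4.1). Markov's inequality gives $\mathbb P(|G|>e\|G\|_p)\le e^{-p}$, and (4.2) follows. ∎

## B Proof of Theorem 3

The expression in parentheses in the theorem is at most the sum of

$$M_1\sqrt{p/n},\qquad M_2p/n,\qquad\mu p,\qquad\gamma p^{3/2}/\sqrt n,\qquad p\min\{\gamma,\kappa p\}.$$

It suffices to attain each term by an admissible example and then choose the example for the largest term.

In every example, $A(S)=t=\sum_iz_i$. We specify one of $a_S,h_S$ and set the other to zero. The loss is $a_S(z)+a_S(\tilde z)+h_S(z,\tilde z)$ plus a constant. The sample space is finite, so the constant can be chosen to make the loss nonnegative. It affects neither the gap nor the parameters.

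**The first four terms.** Let $z$ be uniform on $\{-1,1\}$. By the lower tail estimate for Rademacher sums [21], there are absolute $c,p_0$ with $\mathbb P(|t|\ge c\sqrt{pn})\ge e^{-p}$ for $p_0\le p\le n$. For $p_0$ large, on this event we also have

$$\omega:=\frac1{n(n-1)}\sum_{i\ne j}z_iz_j=\frac{t^2-n}{n(n-1)}\gtrsim\frac pn.$$

| Kernel | Gap $G$ | Order of the lower bound |
|---|---|---|
| $a_S=M_1z$ | $2M_1t/n$ | $M_1\sqrt{p/n}$ |
| $h_S=M_2z\tilde z$ | $M_2\omega$ | $M_2p/n$ |
| $a_S=\mu tz/2$ | $\mu t^2/n$ | $\mu p$ |
| $h_S=\gamma tz\tilde z/2$ | $\gamma t\omega/2$ | $\gamma p^{3/2}/\sqrt n$ |

The first two kernels do not depend on $S$. The last two have mean kernel zero, second differences zero, and first differences bounded by $\mu$ and $\gamma$ respectively. So all four are admissible. The two pointwise examples follow [5].

**The last term.** The idea of rewarding a unique extreme feature is taken from [8]. Here the feature must have constant empirical correlation, so that it survives averaging over pairs. We also smooth the selection rule to control second differences. Assume $p_0\ge96$.

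*Construction.* Let $\pi$ be the probability that a sum of $n$ random signs exceeds $n/2$ in absolute value. Hoeffding's inequality gives $0<\pi\le2e^{-n/8}$. Put $N=\lceil e^{-p/8}/\pi\rceil$, so that

$$e^{-p/8}\le N\pi\le3e^{-p/8}.$$

Let $z$ be uniform on $\{-1,1\}^N$. The coordinates $t_l$ of $t$ are independent. Call $l$ *active* if $|t_l|>n/2$, and let $K$ be the number of active coordinates. Then $\mathbb Ee^{pK/8}\le\exp(N\pi e^{p/8})\le e^3$. Since $K\le8e^{K/8}$, we get $\|K\|_p\le9$.

Put $r=p/32$ and $b=n/2+r+4$. For $v\in\mathbb R^N$, define

$$\Phi_l(v)=\operatorname{sgn}(v_l)\Big(|v_l|-\max\big\{b,\max_{l'\ne l}|v_{l'}|\big\}\Big)_+.$$

The map $\Phi$ is odd, and at most one of its coordinates is nonzero. Each coordinate is 2-Lipschitz in the supremum norm, so

$$\|\Phi(v)-\Phi(v')\|_{\ell_1}\le4\|v-v'\|_{\ell_\infty}. \tag{B.1}$$

Moving a coordinate of $v$ within $[-b,b]$ does not change $\Phi(v)$.

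Let $\xi$ be uniform on $[-r,r]^N$ and $\Psi(v)=\mathbb E_\xi\Phi(v+\xi)$. For $\theta\ge0$, set

$$h_S(z,\tilde z)=\theta\sum_{l=1}^N\Psi_l(t)\,z(l)\tilde z(l).$$

This kernel is centered in each test argument. Since $\Psi$ is odd, $\bar h=0$.

*Stability.* A replacement moves $t$ by at most 2 in the supremum norm. By (B.1), it changes $h_S$ by at most $8\theta$.

Suppose two replacements move $t$ by $u$ and $u'$. The mixed difference of $\Psi$ is $\mathbb E_\xi[\Gamma(\xi)-\Gamma(\xi+u')]$, where

$$\Gamma(v)=\Phi(t+v)-\Phi(t+u+v),\qquad\|\Gamma(v)\|_{\ell_1}\le8.$$

At an inactive coordinate, all four arguments of $\Phi$ lie in $[-b,b]$. We may therefore set $u'_l=0$ for inactive $l$. The laws of $\xi$ and $\xi+u'$ are then within total variation distance $K/r$.

It follows that the mixed difference of $h_S$ is at most $16\theta K/r$ at every test pair. Hence $\kappa_p\le C\theta/p$. The example is admissible for $\theta=c\min\{\gamma,\kappa p\}$ with $c$ small.

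*The gap.* Consecutive atoms of $t_l$ satisfy

$$\frac{\mathbb P(t_l=x+2)}{\mathbb P(t_l=x)}=\frac{n-x}{n+x+2}.$$

For $x>n/2$ this ratio is at most $1/3$, so the first atom above $n/2$ carries at least two thirds of the upper tail. For $x\le3n/4$ the ratio is at least $1/8$. Let $j=\lfloor p/8\rfloor$. Since $n/2+2j\le3n/4$,

$$\mathbb P(|t_l|>n/2+2j)\ge\tfrac23\,8^{-j}\pi.$$

Consider the event that exactly one coordinate $l$ is active and that $|t_l|>n/2+2j$. Its probability is at least

$$\tfrac23\,8^{-j}N\pi(1-N\pi)\ge\tfrac13(8e)^{-p/8}\ge e^{-p}.$$

On this event, all other coordinates of $\Psi(t)$ vanish, and $|\Psi_l(t)|\ge2j-2r-4\ge3p/16-6\ge p/8$. Therefore

$$|G|=\theta\,|\Psi_l(t)|\,\frac{t_l^2-n}{n(n-1)}\ge\frac{\theta p}{64}.$$

This attains the last term. ∎

## C Proof of Theorem 4

We prove a sample-dependent estimate, which is used again in Appendix D.

**Lemma C.1.** *Let Assumption 1 hold, and fix $S,S'$ and $i\ne j$. Suppose that any two of $S,S_{\{i\}},S_{\{j\}},S_{\{i,j\}}$ related by one replacement, say $T$ and $T'$, satisfy*

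$$\|\nabla F_T-\nabla F_{T'}\|\le D_1/n,\qquad\|\nabla^2F_T-\nabla^2F_{T'}\|\le D_2/n$$

*everywhere. Then $\|A(S)-A(S_{\{i\}})\|\le D_1/(n\sigma)$, and at every test pair*

$$|\Delta_{\{i,j\}}\ell_S|\le\frac{16L^2}{n^2\sigma}+\frac{2LD_1D_2+(\alpha+\Lambda L)D_1^2}{n^2\sigma^2}.$$

*Proof.* For $u,v\in[0,1]$, let $w(u,v)$ minimize

$$F=(1-u)(1-v)F_S+u(1-v)F_{S_{\{i\}}}+(1-u)vF_{S_{\{j\}}}+uvF_{S_{\{i,j\}}}.$$

The Hessian $H=\nabla^2F(w)$ satisfies $H\succeq\sigma I$. By the implicit function theorem, $w$ is $C^2$. Differentiating $\nabla F(w)=0$ gives $Hw_u=-\partial_u\nabla F$, so

$$\|w_u\|\le\frac{D_1}{n\sigma},\qquad\|H^{1/2}w_u\|\le\frac{D_1}{n\sqrt\sigma}.$$

The same holds for $w_v$. Integrating $w_u$ proves the first claim.

A second differentiation gives

$$-Hw_{uv}=\partial_u\partial_v\nabla F+(\partial_u\nabla^2F)w_v+(\partial_v\nabla^2F)w_u+Bw_v,\qquad B=\nabla^3F[w_u,\cdot,\cdot].$$

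Only the index pairs $(i,j)$ and $(j,i)$ survive in $\partial_u\partial_vF$. So the first term has norm at most $8L/(n(n-1))\le16L/n^2$.

Assumption 1 gives $-\Lambda\|w_u\|H\preceq B\preceq\Lambda\|w_u\|H$. Hence

$$\|H^{-1}Bw_v\|\le\sigma^{-1/2}\Lambda\|w_u\|\,\|H^{1/2}w_v\|\le\frac{\Lambda D_1^2}{n^2\sigma^2}.$$

Altogether,

$$\|w_{uv}\|\le\frac{16L}{n^2\sigma}+\frac{2D_1D_2+\Lambda D_1^2}{n^2\sigma^2}.$$

Finally, $|\partial_u\partial_v\ell(w;z,\tilde z)|\le L\|w_{uv}\|+\alpha\|w_u\|\|w_v\|$. Integrating over the unit square proves the second claim. ∎

*Proof of Theorem 4.* An example occurs in a fraction $2/n$ of the pairs, so we may take $D_1=4L$ and $D_2=4\alpha$. As functions of the model, the marginal is $2L_0$-Lipschitz and the interaction is $4L$-Lipschitz. The first claim of Lemma C.1 therefore bounds $\mu_p$ and $\gamma_p$. The second claim, with $\kappa_p\le4\beta_{2,p}(\ell)$, bounds $\kappa_p$. ∎

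## D Proofs on Applications

The logistic function satisfies $|\psi'|\le1$, $0\le\psi''\le1/4$ and $|\psi'''|\le\psi''$. So a loss $\psi(b+\langle w,\phi\rangle)$ with $\|\phi\|\le B$ satisfies Assumption 1 with $L=\Lambda=B$ and $\alpha=B^2/4$.

*Proof of Corollary 5.* Both losses have this form with $B\le4$. Theorem 4 gives $\gamma_p\lesssim(n\sigma)^{-1}$ and $\kappa_p\lesssim(n\sigma)^{-2}$. By (A.6),

$$\|U(h_S)\|_p\lesssim\frac{Mp}n+\sqrt{\frac pn}\,\frac p{n\sigma}+\Big(\frac p{n\sigma}\Big)^2.$$

The middle term is at most $p/n+(p/(n\sigma))^2$. Since $U(h_S)=G-2U(a_S)$, Markov's inequality finishes the proof. ∎

*Proof of Corollary 6.* Fix $i\ne j$. Let $Y=\sum xx^\top$, summed over the $N=n+2$ inputs of $z_1,\dots,z_n,z_i',z_j'$. Put $\hat\lambda=\|Y\|_{\mathrm{op}}/(n-1)\le4$.

*Moments of $\hat\lambda$.* For independent symmetric random matrices $X_l$, [22, Lemma 3.4] states that

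$$\mathbb E\operatorname{tr}\exp\Big(\sum_lX_l\Big)\le\operatorname{tr}\exp\Big(\sum_l\log\mathbb Ee^{X_l}\Big).$$

Here $\mathbb Ee^{xx^\top}\preceq I+2\Sigma$ and $\operatorname{tr}\Sigma\le1$. Therefore

$$\mathbb Ee^{\|Y\|_{\mathrm{op}}}-1\le\mathbb E\operatorname{tr}(e^Y-I)\le\operatorname{tr}(e^{2N\Sigma}-I)\le2Ne^{2N\lambda}.$$

Thus $\mathbb P(\|Y\|_{\mathrm{op}}>2N\lambda+\log(3N)+t)\le e^{-t}$, which gives $\|\hat\lambda\|_p\lesssim\lambda_p$.

*Stability.* For a symmetric matrix $v$,

$$|\nabla\ell[v]|\le|x^\top v\tilde x|,\qquad\nabla^2\ell[v,v]\le(x^\top v\tilde x)^2/4.$$

For $\|x\|\le1$, the average of $(x^\top vx_l)^2$ over any $n-1$ of the inputs above is at most $\hat\lambda\|v\|^2$. By Cauchy–Schwarz, Lemma C.1 applies with $D_1=4\sqrt{\hat\lambda}$ and $D_2=\hat\lambda$. Also $\mathbb E_{\tilde x}|x^\top v\tilde x|\le\sqrt\lambda\|v\|$, so $L_0=\sqrt\lambda$ is valid. Taking $L_p$ norms gives

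$$\mu_p\lesssim\frac{\lambda_p}{n\sigma},\qquad\gamma_p\lesssim\frac{\sqrt{\lambda_p}}{n\sigma},\qquad\kappa_p\lesssim\frac1{n^2\sigma}+\frac{\lambda_p}{n^2\sigma^2}.$$

Since $p/n\le\lambda_p$, Theorem 1 yields

$$\|G-\bar G\|_p\lesssim\lambda_p\Big(\frac p{n\sigma}+\frac{p^2}{n^2\sigma^2}\Big). \tag{D.1}$$

*The mean kernel.* We have $\sum_{l,l'\in[n]}(x_l^\top vx_{l'})^2\le\|Y\|_{\mathrm{op}}^2\|v\|^2$. Cauchy–Schwarz then gives $\|\nabla R_S\|\le\hat\lambda$. Since $\sigma A(S)=-\nabla R_S(A(S))$,

$$W:=\mathbb E\|A(S)\|\lesssim\lambda_p/\sigma.$$

Next, $|\ell(w;z,\tilde z)-\psi(0)|\le|x^\top w\tilde x|$. The right side is at most $\|w\|$ everywhere and at most $\lambda\|w\|$ in $L_2(\rho\otimes\rho)$. Hence $|\bar a|\le2W$, $|\bar h|\le4W$ and $\|\bar a(z_1)\|_2\le\lambda W$.

Bernstein's inequality for $U(\bar a)$ and (A.6) for $U(\bar h)$ give

$$\|\bar G\|_p\lesssim W\Big(\lambda\sqrt{\frac pn}+\frac pn\Big)\lesssim\lambda_p\Big(\frac\lambda\sigma\sqrt{\frac pn}+\frac p{n\sigma}\Big).$$

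Adding (D.1) and applying Markov's inequality proves the corollary. ∎
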